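\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\llambda}{\underline{\lambda}}
\newcommand{\ulambda}{\overline{\lambda}}

\title{A short proof of the second-order bound for the M/M/$s$ queue\\ with random arrival rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let the arrival rate of an M/M/$s$ queue be random, with a given mean and variance, and confined to a closed interval on which the queue is stable. Van Eekelen, Hanasusanto, Hasenbein and van Leeuwaarden proved that an explicit two-point distribution maximizes the expected waiting time. We give a short, self-contained proof of their theorem. The main step is to determine the sign of the third derivative of the expected waiting time in the arrival rate. For $s\ge3$, a single identity writes this derivative as a sum of nonnegative terms. For $s=1,2$, the expected waiting time is a geometric series. Classical quadratic interpolation then gives the bound.

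\medskip
\noindent\emph{Key words:} M/M/$s$ queue, second-order bounds, Erlang-C formula, higher-order convexity, log-concavity
\end{abstract}

\section{Introduction}

The arrival rate of a service system is seldom known exactly. One way to account for this is to treat it as a random variable $\Lambda$ with a specified mean, variance and range, and to ask how large the expected waiting time can be. Van Eekelen et al.~\cite[Theorem~1]{EHHL} answered this question for the M/M/$s$ queue, assuming stability throughout the range. In the worst case $\Lambda$ takes two values, one of which is the top of the range.

The difficult part of their theorem is that the expected waiting time $W(s,\lambda)$ has a convex derivative in $\lambda$. Their proof reduces this to a polynomial inequality in the number of servers, the utilization and the delay probability $C$. It then varies the number of servers continuously while holding the other two quantities fixed. Monotonicity in this variable is obtained by comparing a root of a quadratic with a square-root bound on $C$, and this comparison needs a second monotonicity argument. The remaining endpoint case uses another bound on $C$ and further polynomial estimates.

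The contribution of this paper is to replace that argument by one identity. We write the expected waiting time as a simple pole plus a logarithmic derivative and a constant, and differentiate in that form. The pole dominates the quartic term of the third derivative. What remains is a positive multiple of a quadratic expression, which for $s\ge3$ is settled by completing two squares; see \eqref{eq:third} and \eqref{eq:squares}. Apart from $0<C<1$, this uses one inequality, whose proof takes a line. For the passage from the derivative to the extremal distribution, we use a classical interpolation argument in place of the duality theory in \cite{EHHL}. The whole proof rests on the standard formula for $W(s,\lambda)$ and elementary calculus.

Section~\ref{sec:lit} credits the earlier work on which we draw. Section~\ref{sec:main} gives the complete proof, and Section~\ref{sec:conc} concludes.

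\subsection{Related literature}\label{sec:lit}

Three lines of work bear on the proof.

\emph{Convexity in the arrival rate.}
Grassmann~\cite{Grassmann} and Lee and Cohen~\cite{LeeCohen} proved that the expected number of customers in the M/M/$s$ queue is convex in the arrival rate. Mehrez and Brimberg~\cite{MB} gave another proof through the Poisson distribution, and Harel~\cite{Harel} used bounds on the Erlang formulas to obtain short convexity proofs. Randhawa~\cite[Proposition~1]{Randhawa} showed that the expected number of customers has a convex derivative, and \cite{EHHL} adapted his method to the waiting time. The latter is the closest work to ours and contains the only earlier proof of the theorem that we know. Like these last two papers, we follow Grassmann in computing higher derivatives from a first-order differential equation.

\emph{Erlang-C bounds and log-concavity.}
Integral representations of the Erlang formulas are standard; see Jagers and van Doorn~\cite{JvD}. Our Lemma~\ref{lem:lc} says that the integrated tail of a gamma distribution with integer shape is log-concave. Its proof is the usual argument that an increasing failure rate implies a decreasing mean residual life; see \cite{BB} for results of this kind. When solved for $C$, the lemma becomes the square-root bound that \cite{EHHL} quotes from \cite{Harel}. The inequality is therefore known, and the gain comes from using it without solving for $C$.

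\emph{Moment problems.}
Bounding an expectation by means of an interpolating polynomial goes back to Chebyshev and Markov \cite{KS,KN}. Lemma~\ref{lem:moment} and its proof are a special case of that theory, included for completeness. Related two-point results appear in \cite[Theorem~5.1]{BD} and \cite[Lemma~2]{EHHL}.

\section{The tight bound for the expected waiting time}\label{sec:main}

Section~\ref{sec:model} fixes the notation. Section~\ref{sec:moment} solves the moment problem for a function with a positive third derivative, and Section~\ref{sec:wait} shows that the expected waiting time is such a function.

\subsection{The model}\label{sec:model}

Fix an integer number of servers $s\ge1$ and a service rate $\mu>0$. For an arrival rate $\lambda\in[0,s\mu)$, put $a=\lambda/\mu$. The stationary expected waiting time, service included, is
\begin{equation}\label{eq:W}
W(s,\lambda)=\frac1\mu+\frac{C}{s\mu-\lambda},
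\qquad
C=\frac{a^s/(s-1)!}{(s-a)\sum_{j=0}^{s-1}a^j/j!+a^s/(s-1)!},
\end{equation}
where $C$ is the Erlang-C delay probability. The denominators are positive, so $W(s,\cdot)$ is smooth on $[0,s\mu)$.

Let $0\le\llambda<\ulambda<s\mu$, and let $\cP=\cP(m,\sigma,\llambda,\ulambda)$ be the set of distributions on $[\llambda,\ulambda]$ with mean $m$ and variance $\sigma^2$. We assume that $\cP$ is nonempty, and seek the maximum of $\E_\PP[W(s,\Lambda)]$ over $\PP\in\cP$. If $\sigma=0$, then $\cP$ contains only the point mass at $m$ and there is nothing to prove. We therefore take $\sigma>0$, which forces $\llambda<m<\ulambda$.

The candidate maximizer $\PP^*$ places mass $p_i$ at $\lambda_i$, where
\begin{equation}\label{eq:star}
\lambda_1=m-\frac{\sigma^2}{\ulambda-m},\quad
\lambda_2=\ulambda,\qquad
p_1=\frac{(\ulambda-m)^2}{(\ulambda-m)^2+\sigma^2},\quad
p_2=\frac{\sigma^2}{(\ulambda-m)^2+\sigma^2}.
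\end{equation}
Substitution shows that $\PP^*$ has mean $m$ and variance $\sigma^2$. Moreover, any $\PP\in\cP$ gives
\[
0\le\E_\PP[(\ulambda-\Lambda)(\Lambda-\llambda)]
=(\ulambda-m)(m-\llambda)-\sigma^2
=(\ulambda-m)(\lambda_1-\llambda).
\]
Thus $\llambda\le\lambda_1<\lambda_2$, and $\PP^*\in\cP$.

\subsection{Bounding an expectation by interpolation}\label{sec:moment}

A quadratic has the same expectation under all members of $\cP$. It is thus enough to find a quadratic that lies above the objective function and meets it at $\lambda_1$ and $\lambda_2$.

\begin{lemma}[Two-point maximizer]\label{lem:moment}
Let $\phi$ be three times continuously differentiable on $[\llambda,\ulambda]$, with $\phi'''>0$ on $(\llambda,\ulambda)$. Then $\PP^*$ is the unique maximizer of $\E_\PP[\phi(\Lambda)]$ over $\PP\in\cP$.
\end{lemma}

\begin{proof}
Let $M$ be the polynomial of degree at most two that agrees with $\phi$ at $\lambda_1$ and $\lambda_2$ and has $M'(\lambda_1)=\phi'(\lambda_1)$. Given $\lambda\in[\llambda,\ulambda]\setminus\{\lambda_1,\lambda_2\}$, choose $c$ so that
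\[
t\longmapsto \phi(t)-M(t)-c\,(t-\lambda_1)^2(t-\lambda_2)
\]
vanishes at $t=\lambda$. This function has at least four zeros, counted with multiplicity. By Rolle's theorem its third derivative vanishes at some $\xi\in(\llambda,\ulambda)$, so $c=\phi'''(\xi)/6>0$. Since $\lambda<\lambda_2$, we get $\phi(\lambda)<M(\lambda)$. Hence, for every $\PP\in\cP$,
\[
\E_\PP[\phi(\Lambda)]\le\E_\PP[M(\Lambda)]=\E_{\PP^*}[M(\Lambda)]=\E_{\PP^*}[\phi(\Lambda)].
\]
Equality forces $\PP$ to be supported on $\{\lambda_1,\lambda_2\}$, and the mean then determines the two masses.
\end{proof}

\subsection{Bounding the expected waiting time}\label{sec:wait}

By \eqref{eq:W}, the product $\mu W(s,\lambda)$ depends only on $s$ and $\lambda/\mu$. In determining the sign of the third derivative we may therefore take $\mu=1$. For all $\lambda>0$, define
\[
f(\lambda)=\frac{\lambda^{s-1}e^{-\lambda}}{(s-1)!},\qquad
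S(\lambda)=e^{-\lambda}\sum_{j=0}^{s-1}\frac{\lambda^j}{j!},\qquad
F(\lambda)=(s-\lambda)S(\lambda)+\lambda f(\lambda),
\]
so that $C=\lambda f/F$ for $\lambda<s$. The derivative of $S$ telescopes, and $(\lambda f)'=(s-\lambda)f$. Therefore
\begin{equation}\label{eq:chain}
S'=-f,\qquad F'=-S.
\end{equation}
Both $S$ and $F$ vanish at infinity, so $S(\lambda)=\int_\lambda^\infty f$ and $F(\lambda)=\int_\lambda^\infty S$. In words, $f$, $S$ and $F$ are the density, the tail and the integrated tail of a gamma distribution.

\begin{lemma}[Log-concavity of $F$]\label{lem:lc}
For every integer $s\ge1$, we have $fF\le S^2$ on $(0,\infty)$.
\end{lemma}

\begin{proof}
The ratio $S(t)/f(t)=(s-1)!\sum_{j=0}^{s-1}t^{\,j-s+1}/j!$ is nonincreasing in $t$, so
\[
F(\lambda)=\int_\lambda^\infty S(t)\,\mathrm{d}t
\le\frac{S(\lambda)}{f(\lambda)}\int_\lambda^\infty f(t)\,\mathrm{d}t
=\frac{S(\lambda)^2}{f(\lambda)}.\qedhere
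\]
\end{proof}

\begin{lemma}[Positive third derivative]\label{lem:third}
For every integer $s\ge1$ and every $\lambda\in(0,s\mu)$, we have $\partial^3W(s,\lambda)/\partial\lambda^3>0$.
\end{lemma}

\begin{proof}
Take $\mu=1$. Formula \eqref{eq:W} gives $W(1,\lambda)=1/(1-\lambda)$ and $W(2,\lambda)=1/(1-\lambda^2/4)$. Expanding these as geometric series proves the claim for $s=1,2$.

Now let $s\ge3$, and introduce the positive functions
\[
x=s-\lambda,\qquad h=S/F,\qquad k=f/F
\]
on $(0,s)$. The definition of $F$ reads $xh+\lambda k=1$. Since $C=\lambda k$, this gives
\begin{equation}\label{eq:split}
W=1+\frac1x-h,\qquad 0<h<\frac1x.
\end{equation}
Put $\ell=f'/f=(s-1)/\lambda-1$. By \eqref{eq:chain},
\[
h'=h^2-k,\qquad k'=k(h+\ell).
\]
Applying these two rules, we obtain
\begin{align*}
h''&=2h(h^2-k)-k(h+\ell)=2h^3-k(3h+\ell),\\
h'''&=6h^2(h^2-k)-k(h+\ell)(3h+\ell)-k(3h^2-3k+\ell')=6h^4-kB,
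\end{align*}
where $B=12h^2-3k+4h\ell+\ell^2+\ell'$. Consequently,
\begin{equation}\label{eq:third}
W'''=6\left(\frac1{x^4}-h^4\right)+kB.
\end{equation}
The first term is positive by \eqref{eq:split}. For the second, substitute $\lambda\ell=x-1$, $\lambda^2\ell'=1-s$ and $\lambda h\ell=xh-h=1-\lambda k-h$ to get
\[
\lambda^2B=12\lambda^2h^2-7\lambda^2k-4\lambda h+\bigl[4\lambda+(x-1)^2+1-s\bigr].
\]
Since $\lambda=s-x$, the bracket equals $(x-3)^2+3s-7$. Hence
\begin{equation}\label{eq:squares}
\lambda^2B=7\lambda^2(h^2-k)+(\lambda h)^2+(2\lambda h-1)^2+(x-3)^2+(3s-8).
\end{equation}
Lemma~\ref{lem:lc} says that $k\le h^2$, and $3s-8>0$. Thus $B>0$, and so $W'''>0$.
\end{proof}

We arrive at the theorem of van Eekelen et al. The strict inequality in Lemma~\ref{lem:third} also gives uniqueness.

\begin{theorem}[Tight second-order bound]\label{thm:main}
Let $s\ge1$ be an integer, $\mu>0$ and $0\le\llambda<\ulambda<s\mu$. Suppose that $\sigma>0$ and that $\cP(m,\sigma,\llambda,\ulambda)$ is nonempty. Then
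\[
\max_{\PP\in\cP(m,\sigma,\llambda,\ulambda)}\E_\PP[W(s,\Lambda)]
=p_1W(s,\lambda_1)+p_2W(s,\lambda_2),
\]
with $\lambda_i$ and $p_i$ as in \eqref{eq:star}, and the two-point distribution $\PP^*$ is the only maximizer.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:third}, the function $\phi=W(s,\cdot)$ satisfies the hypotheses of Lemma~\ref{lem:moment}.
\end{proof}

The tight lower bound noted in \cite{EHHL} follows by reflection. Applying Lemma~\ref{lem:moment} to $-\Lambda$ and $t\mapsto-W(s,-t)$ shows that, under the same assumptions, the unique minimizer is the member of $\cP$ supported on $\llambda$ and $m+\sigma^2/(m-\llambda)$. Here we use that the lemma does not depend on the signs of the endpoints.

\section{Conclusions and further research}\label{sec:conc}

For $s\ge3$, the convex derivative of the expected waiting time comes down to the log-concavity of an integrated gamma tail and the identity \eqref{eq:squares}. Together with the closed forms for $s=1,2$ and Rolle's theorem, this proves the second-order bound for every number of servers and every closed interval of stable arrival rates.

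The rules $h'=h^2-k$ and $k'=k(h+\ell)$ generate all higher derivatives as well. It is natural to ask whether the fourth derivative of $W(s,\cdot)$ has a similar decomposition into nonnegative terms. If so, cubic interpolation would give tight bounds when the third moment of the arrival rate is also known. We do not settle this here.

\end{document}
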